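# Mesh Dependence of Successive Column Correction Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the convergence radius of Li's successive column correction algorithm depends on the mesh size $h$. The system is the central difference scheme for a smooth two-point Dirichlet problem with a regular solution. The initial Jacobian and the corrected columns are exact, and the initial error is measured in the discrete $C^4$ norm. For every consistent partition, the radius is at least a constant times $h^{1/3}$, $h^{2/3}$ and $h^{4/3}$ for semilinear, quasilinear and fully nonlinear equations, respectively. For the optimal three-group partition, each exponent is sharp under an explicit condition on the equation. Thus correcting a third of the columns destroys the mesh independence that holds when all of them, or none, are corrected. An example shows that the modified algorithm, which adds Schubert's update, is also mesh dependent. If the boundary values may be perturbed, replacing the column groups by three polynomial directions restores mesh independence, with two function values per iteration and $r$-order at least $1.46$.

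## 1. Introduction.

Let $f(t,\xi_0,\xi_1,\xi_2)$ be smooth on $[0,1]\times R^3$, and let $u$ be a smooth solution of

$$f(t,u,u',u'')=0,\qquad u(0)=u(1)=0. \tag{1.1}$$

We write $f_j$ and $f_{jl}$ for the partial derivatives with respect to $\xi_j$ and $\xi_l$. They are evaluated along $u$ unless other arguments are shown. Throughout, $u$ is assumed to be *regular*: $f_2>0$ on $[0,1]$, and the operator

$$Lv=f_2v''+f_1v'+f_0v$$

has no nonzero null function vanishing at both endpoints.

Let $h=1/(n+1)$ and $t_i=ih$. Let $X$ be the space of grid functions $(x_0,\dots,x_{n+1})$ with $x_0=x_{n+1}=0$, and put

$$D_0x_i=x_i,\qquad D_1x_i=\frac{x_{i+1}-x_{i-1}}{2h},\qquad D_2x_i=\frac{x_{i+1}-2x_i+x_{i-1}}{h^2}.$$

The discrete problem

$$F(x)_i\equiv f(t_i,D_0x_i,D_1x_i,D_2x_i)=0,\qquad i=1,\dots,n, \tag{1.2}$$

has a tridiagonal Jacobian. We solve it by iterations of the form

$$x^{k+1}=x^k-B_k^{-1}F(x^k). \tag{1.3}$$

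Three ways of choosing $B_k$ are relevant here.

(1). Whole Jacobians. Newton's method takes $B_k=F'(x^k)$, and the chord method takes $B_k=F'(x^0)$. The partitions of Curtis, Powell and Reid [4] and Coleman and Moré [3] give a tridiagonal Jacobian from three differences. For (1.2), both methods converge in a ball whose radius does not shrink with $h$. For Newton's method this is part of the mesh independence principle; see Allgower, Böhmer, Potra and Rheinboldt [1] and Weiser, Schiela and Deuflhard [12].

(2). Secant updates. Schubert's update [11] changes the entries of each row as little as the secant equation permits. Hart and Soul [5] and Kelley and Sachs [7] instead update coefficients of the linearized differential operator pointwise. Mesh independence of Newton-like methods is studied in [8].

(3). Successive column corrections. Li [9] recomputes one group of columns at each iteration and keeps the others, so that an iteration costs two function values. His modified algorithm applies Schubert's update to the resulting matrix. For a fixed system, both algorithms converge locally and $q$-superlinearly.

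The third choice lies between Newton's method and the chord method, so it is natural to ask whether it shares their mesh independence. The constants in [9] grow with $n$ and do not decide the question, and we know of no earlier treatment of it.

In this paper we show that the answer is no, and we find the exact loss. We say that $f$ has *type* $\nu$ if it has the form shown in Table 1.1. For every consistent partition, the radius is at least $ch^{\nu/3}$. For the three-group partition, it is at most $Ch^{\nu/3}$ under the condition in the third column. Each example refers to the solution $u=0$.

| $\nu$ | form of $f$ | condition for sharpness | example | radius |
|---|---|---|---|---|
| 0 | $a(t)\xi_2+b(t,\xi_0)\xi_1+g(t,\xi_0)$ | | $u''-uu'=0$ | $\ge c$ |
| 1 | $a(t)\xi_2+g(t,\xi_0,\xi_1)$ | $f_{11}\not\equiv0$ | $u''+u'^2=0$ | $\asymp h^{1/3}$ |
| 2 | $a(t,\xi_0,\xi_1)\xi_2+g(t,\xi_0,\xi_1)$ | $a$ is independent of $\xi_1$, and $f_{02}(8f_{02}-f_{11})\not\equiv0$ | $e^u(u''+u'^2)=0$ | $\asymp h^{2/3}$ |
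| 4 | arbitrary | $f_{22}\not\equiv0$ | $e^{u''}-1=0$ | $\asymp h^{4/3}$ |

Table 1.1.

The boundary value problem tested in [9, Example 6.3] has type 0, so the effect does not occur there.

The cause is a resonance between consecutive corrections. From a smooth initial error of size $R$, the first correction puts an oscillation of period three and size $R^3$ into $x^2$ or its slope. The second correction samples $F'(x^2)$ on another set of period three. The product of the two patterns has nonzero mean, as in periodic homogenization. This mean acts in $B_2$ as a spurious zeroth order term of size $R^3h^{-\nu}$.

Section 2 contains the algorithm and the basic estimates. The lower bound for the radius is proved in Section 3 and the upper bound in Section 4. Section 5 treats the modified algorithm. A mesh independent algorithm is given in Section 6.

We use $D_+$ and $D_-$ for forward and backward difference quotients. For a sequence $w$, put

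$$|w|_m=\max_{0\le l\le m}\max_i|D_+^lw_i|,\qquad |w|_{-1}=\max_l\Big|h\sum_{i=1}^lw_i\Big|,$$

where the differences are taken wherever they are defined. Elements of $X$ include their zero boundary values. Coefficients and residuals are indexed by $1,\dots,n$. Products of sequences are pointwise, and functions of $t$ are identified with their grid values. Constants $c,C>0$ are independent of $h$, $k$ and the partition, and $h$ is always sufficiently small. Unless another norm is named, $O(\cdot)$ and $o(\cdot)$ refer to the maximum norm.

## 2. The Successive Column Correction Algorithm and Basic Estimates.

A partition $c_1,\dots,c_p$ of the columns is consistent for a tridiagonal matrix if distinct indices in a group differ by at least three. Up to the order of the groups, the only consistent partition with $p=3$ consists of the residue classes modulo 3. We call it, in any order, the *three-group partition*.

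*Algorithm 2.1* (Li [9]). Given a consistent partition and $x^0\in X$, set $B_0=F'(x^0)$. For $k>0$, let $P_k$ be the coordinate projection onto $c_l$, where $l\equiv k\pmod p$, and set

$$B_k=B_{k-1}(I-P_k)+F'(x^k)P_k .$$

Compute the iterates by (1.3).

Here the columns are exact. This is the limit of vanishing difference increments, and it is also what automatic differentiation supplies.

We shall use the product rule, the inequality $|w|_{m+1}\le2h^{-1}|w|_m$ for $m\ge0$, and the following consequences of summation by parts:

$$|\alpha r|_{-1}\le2|\alpha|_1|r|_{-1},\qquad |D_-w|_{-1}\le2|w|_0,\qquad |D_1w|_{-1}\le2|w|_0. \tag{2.1}$$

The first lemma is the classical stability estimate (see Keller [6]).

*Lemma 2.2.* Let $\tilde L$ be a second order operator with continuous coefficients, a positive leading coefficient, and no nonzero null function vanishing at both endpoints. Suppose that the coefficients of $\tilde J=\sum_j\tilde a_jD_j$ approach those of $\tilde L$ uniformly as $h\to0$. Then $|v|_2\le C|\tilde Jv|_0$ for $v\in X$.

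*Proof.* Otherwise there are meshes $h\to0$ and vectors with $|v|_2=1$ and $|\tilde Jv|_0\to0$. Along a subsequence, $v$ and $D_+v$ converge uniformly. The equation shows that $D_2v$ does also. The limit is a null function of $\tilde L$, hence zero, which contradicts $|v|_2=1$. ∎

We have $F(u)=O(h^2)$. Moreover, $F'$ is Lipschitz on $|\cdot|_2$-bounded sets, uniformly in $h$, as an operator from $|\cdot|_2$ to $|\cdot|_0$. Lemma 2.2 and the Kantorovich theorem therefore give a solution $x^*$ of (1.2) with $|x^*-u|_2=O(h^2)$. Consequently $|x^*|_4\le C$. Write

$$F'(x)=\sum_{j=0}^2a_j(x)D_j,\qquad a_j=a_j(x^*),\qquad J=F'(x^*).$$

Then $a_j=f_j+O(h^2)$ and $|a_j|_2+|1/a_2|_2\le C$. The same facts show that Newton's method and the chord method converge in a fixed $|\cdot|_2$-ball about $x^*$.

*Definition 2.3.* The radius $\rho_h$ is the supremum of the numbers $R$ with the following property: whenever $|x^0-x^*|_4\le R$, all matrices $B_k$ in Algorithm 2.1 are nonsingular and $x^k\to x^*$.

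*Lemma 2.4.* For $m=-1,0,2$,

$$|J^{-1}r|_{m+2}\le C|r|_m. \tag{2.2}$$

Moreover, for $z\in X$ and any coefficient $\alpha$,

$$J^{-1}(\alpha D_2z)=\frac{\alpha}{a_2}z+\omega,\qquad |\omega|_1\le C|\alpha|_2|z|_0. \tag{2.3}$$

*Proof.* The case $m=0$ is Lemma 2.2. If $Jv=r$, then $D_2v=(r-a_1D_1v-a_0v)/a_2$. Differencing this identity twice gives the case $m=2$.

For $m=-1$, let $v\in X$ solve $D_2v=r/a_2$. Since $D_+v$ has mean zero, $|v|_1\le2|r/a_2|_{-1}\le C|r|_{-1}$. Now apply the case $m=0$ to the identity

$$J^{-1}r=v-J^{-1}(a_1D_1v+a_0v).$$

For (2.3), let $\theta=\alpha/a_2$, extended to both endpoints by linear extrapolation. Then

$$D_2(\theta z)_i=\theta_iD_2z_i+2D_+\theta_i\,D_1z_i+D_2\theta_i\,z_{i-1}.$$

By (2.1), $|J(\theta z)-\alpha D_2z|_{-1}\le C|\alpha|_2|z|_0$. The result follows from (2.2). ∎

Fix a type $\nu$ that $f$ has. On $X$ we use the norm

$$\|v\|=|v|_1\quad(\nu=0,1),\qquad\qquad \|v\|=|v|_0\quad(\nu=2,4).$$

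For a linear map $K$ on $X$, put $\|K\|=\max_{z\ne0}\|Kz\|/|z|_0$. This number bounds the operator norms induced by both $\|\cdot\|$ and $|\cdot|_0$. Also, $\|KP\|\le\|K\|$ for every coordinate projection $P$. Define

$$K(e)=J^{-1}\big(F'(x^*+e)-J\big),\qquad \bar K(e)=\int_0^1K(\theta e)\,d\theta .$$

The next lemma gives one estimate for smooth errors and another for rough errors.

*Lemma 2.5.* For $e\in X$,

$$\|K(e)\|\le C|e|_4\qquad\text{if }|e|_4\le1, \tag{2.4}$$

$$\|K(e)\|\le Ch^{-\nu}\|e\|\qquad\text{if }\|e\|\le h^\nu. \tag{2.5}$$

*Proof.* Let $\alpha_j=a_j(x^*+e)-a_j$. If $|e|_4\le1$, then $|\alpha_j|_2\le C|e|_4$. By (2.1) and (2.2),

$$|J^{-1}(\alpha_1D_1z+\alpha_0z)|_1\le C|e|_4|z|_0 .$$

For $\nu=0,1$ we have $\alpha_2=0$. For $\nu=2,4$ the remaining term is bounded by (2.3). This proves (2.4).

For (2.5) with $\nu=0$, note that $|\alpha_1|_1+|\alpha_0|_0\le C|e|_1$, so the same argument applies. In the other cases use

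$$\big(F'(x^*+e)-J\big)z=\sum_{j,l=0}^2\bar f_{jl}\,D_je\,D_lz, \tag{2.6}$$

where $\bar f_{jl}$ is the average of $f_{jl}$ along the segment from $x^*$ to $x^*+e$. The hypothesis makes these averages bounded.

If $\nu=1$, only $j,l\le1$ occur, and (2.6) is $O(h^{-1}|e|_1|z|_0)$. If $\nu=4$, it is $O(h^{-4}|e|_0|z|_0)$. In both cases (2.2) gives (2.5).

Finally let $\nu=2$, and put $E=h^{-2}|e|_0\le1$. The terms with $j+l\le2$ are $O(E|z|_0)$, and $\bar f_{22}=0$. The remaining terms are

$$\bar f_{12}\,(D_1e\,D_2z+D_2e\,D_1z)=\bar f_{12}\,D_-(D_+e\,D_+z). \tag{2.7}$$

The function $f_{12}$ does not depend on $\xi_2$. Hence $\bar f_{12}=\kappa+O(hE)$, where $\kappa$ is its value at $x^*$ and $|\kappa|_1\le C$. The factor multiplying $\bar f_{12}$ is $O(h^{-1}E|z|_0)$, so replacing $\bar f_{12}$ by $\kappa$ changes (2.7) by $O(E^2|z|_0)$. By (2.1),

$$|\kappa D_-(D_+e\,D_+z)|_{-1}\le C|D_+e|_0|D_+z|_0\le CE|z|_0 .$$

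Now (2.5) follows from (2.2). ∎

## 3. Local Convergence Properties.

Let $e_k=x^k-x^*$. Let $Q_{kj}$ project onto the columns of $B_k$ that were last computed at $x^j$. Then

$$J^{-1}B_k=I+M_k,\qquad M_k=\sum_{j=0}^kK(e_j)Q_{kj}.$$

Since $F(x^k)=J(I+\bar K(e_k))e_k$, we have

$$e_{k+1}=(I+M_k)^{-1}\big(M_k-\bar K(e_k)\big)e_k. \tag{3.1}$$

*Theorem 3.1.* Let $u$ be regular and let $f$ have type $\nu$. There is a $c>0$ such that $\rho_h\ge ch^{\nu/3}$ for all small $h$ and all consistent partitions.

*Proof.* Let $R=|e_0|_4\le ch^{\nu/3}$, with $c$ small. By (2.2) with $m=2$, the operators $M_0=K(e_0)$ and $\bar K(e_0)$ are $O(R)$ in the norm induced by $|\cdot|_4$. Thus $B_0$ is nonsingular and

$$|e_1|_4\le CR^2. \tag{3.2}$$

By (2.4), $\|M_1\|+\|\bar K(e_1)\|\le CR$. Hence $B_1$ is nonsingular and $\|e_2\|\le C_1R^3$ for some constant $C_1$.

Suppose that $\|e_j\|\le2^{2-j}C_1R^3$ for $2\le j\le k$. If $C_1c^3\le1$, then (2.5) applies to these errors. Using (2.4) for $e_0$ and $e_1$, we obtain

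$$\|M_k\|+\|\bar K(e_k)\|\le C\Big(R+h^{-\nu}R^3\sum_{j=2}^k2^{2-j}\Big)\le C(c+2c^3).$$

Choose $c$ so that the right side is at most $1/3$. Then $B_k$ is nonsingular, and (3.1) gives $\|e_{k+1}\|\le\frac12\|e_k\|$. This completes the induction. ∎

## 4. Sharpness of the Radius.

Fix a smooth function $\varphi$ with $\varphi(0)=\varphi(1)=0$, and start from

$$x^0=x^*+R\varphi, \tag{4.1}$$

where $R$ is small and of either sign. Constants may now depend on $\varphi$. Define $\lambda_l$ and $\psi$ by

$$\lambda_l=\sum_jf_{jl}\varphi^{(j)},\qquad L\psi=\frac12\sum_{j,l}f_{jl}\varphi^{(j)}\varphi^{(l)},\qquad\psi(0)=\psi(1)=0. \tag{4.2}$$

Let $\chi$ be the indicator of $c_1$, and put $\epsilon=|R|+h$.

*Lemma 4.1.* (a) For every $f$ and every consistent partition, there is a $w$ with $|w|_1\le C$ such that

$$e_2=R^3\big(w-A\chi+O(\epsilon)\big),\qquad A=\lambda_2\psi/f_2 .$$

(b) If $f$ has type 1 and the three-group partition is used, then $|e_2|_1\le C|R|^3$. Moreover, there is a $w$ with $|w|_1\le C$ such that

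$$D_1e_2=R^3\big(w-A\chi+O(\epsilon)\big),\qquad A=\lambda_1\psi/(4f_2).$$

*Proof.* Assume $R\ne0$. Put $\psi_h=e_1/R^2$ and $\alpha_j=(a_j(x^0)-a_j)/R$. Then $|\psi_h|_4+|\alpha_j|_2\le C$ by (3.2), and $\alpha_j=\lambda_j+O(\epsilon)$. Taylor's formula gives

$$F'(x^0)e_1=F'(x^0)e_0-F(x^0)=R^2\big(L\psi+O(\epsilon)\big).$$

Since $F'(x^0)\psi=L\psi+O(\epsilon)$, stability yields $\psi_h=\psi+O(\epsilon)$.

Next, $M_1=K(e_0)(I-P_1)+K(e_1)P_1$. By (2.4), (3.1) and (3.2),

$$\|e_2-R^3v\|\le CR^4,\qquad v=J^{-1}\sum_j\alpha_jD_jz,\qquad z=(1-\chi)\psi_h. \tag{4.3}$$

For (a), take $\nu=4$. Lemma 2.4 gives $v=(\alpha_2/a_2)z+\omega$ with $|\omega|_1\le C$. The assertion follows with $w=A+\omega$.

For (b), take $\nu=1$, so that (4.3) holds in $|\cdot|_1$. Here $\alpha_2=0$ and $|v|_1\le C$. Put $\theta=\alpha_1/a_2$, with $\theta_0=\theta_1$, and put $\bar z_i=(z_i+z_{i+1})/2$. The equation for $v$ gives

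$$D_-D_+v=\theta D_1z+O(1)=D_-(\theta\bar z)+O(1).$$

Hence $D_+v=\theta\bar z+\omega$ with $|\omega|_1\le C$. Averaging over two adjacent points, we get

$$D_1v_i=\tfrac14\theta_i(z_{i-1}+2z_i+z_{i+1})+\omega_i+O(h).$$

Extend $\chi$ periodically. Since $\chi_{i-1}+\chi_i+\chi_{i+1}=1$, the expression in parentheses equals $(3-\chi_i)\psi(t_i)+O(\epsilon)$. The assertion follows with $w=3A+\omega$. ∎

We shall need the following way of choosing $\varphi$. Suppose that, for a given $l$, some $f_{jl}$ is nonzero at a point $t^*\in(0,1)$. Then $\lambda_l(t^*)$ and $L\psi(t^*)$ are nonzero polynomials in $\varphi(t^*),\varphi'(t^*),\varphi''(t^*)$. Choose $\varphi$ so that neither vanishes. Then $\psi$ cannot vanish identically near $t^*$, and so

$$\lambda_l\psi\ne0\ \text{ at points arbitrarily close to }t^*. \tag{4.4}$$

The lemma already shows what happens to a fixed starting function.

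*Theorem 4.2.* For every consistent partition and all small $|R|$ and $h$, the start (4.1) gives

$$|D_+e_2|_0\ge\frac{|R|^3}{h}\Big(\max_{i\in c_1}\big|(\lambda_2\psi/f_2)(t_i)\big|-C(|R|+h)\Big).$$

Suppose that $f_{02},f_{12},f_{22}$ do not all vanish identically along $u$, and that the three-group partition is used. Then there is a $\varphi$ such that, for every fixed small $R\ne0$, the maximum slope of $x^2$ tends to infinity as $h\to0$.

*Proof.* If $i\in c_1$, then $i+1\notin c_1$. By Lemma 4.1(a), $h(D_+e_2)_i=R^3(A(t_i)+O(\epsilon))$. This proves the inequality, and (4.4) with $l=2$ gives the second statement. ∎

We now show that the algorithm can break down at the scale found in Theorem 3.1.

*Theorem 4.3.* Let $u$ be regular, and use the three-group partition. Let $f$ have type $\nu\in\{1,2,4\}$ and satisfy the corresponding condition in Table 1.1. There are a smooth $\varphi$ and a constant $C$ with the following property. For every small $h$, some start (4.1) with $|R|\le Ch^{\nu/3}$ makes $B_2$ singular. Consequently

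$$ch^{\nu/3}\le\rho_h\le C'h^{\nu/3}.$$

*Proof.* Put $R=\sigma h^{\nu/3}$, with $\sigma$ in a bounded interval to be fixed below. All limits as $h\to0$ are uniform in $\sigma$. The matrices $B_0$ and $B_1$ are nonsingular, so $B_2$ depends continuously on $\sigma$. At $\sigma=0$ it equals $J$. It therefore suffices to find a fixed $\sigma_1$ for which $\det(J^{-1}B_2)<0$ on all fine meshes. We have

$$J^{-1}B_2=I+J^{-1}T+K(e_0)P_3+K(e_1)P_1,\qquad T=\big(F'(x^2)-J\big)P_2. \tag{4.5}$$

*Step 1: the row sums of $T$.* Let $\chi$ and $\tilde\chi$ be the periodic indicators of $c_1$ and $c_2$, and write $S=hD_1$. Then $h^2D_2\chi=1-3\chi$, and similarly for $\tilde\chi$. With $\langle\cdot\rangle$ denoting the mean over one period,

$$\langle(1-3\chi)(1-3\tilde\chi)\rangle=-1,\qquad\langle S\chi\,S\tilde\chi\rangle=-\tfrac1{12},\qquad\langle\chi\,S\tilde\chi\rangle=\pm\tfrac16,\qquad\langle S\tilde\chi\rangle=0. \tag{4.6}$$

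The sign depends on the order of the groups.

Let $\tau$ be the vector of row sums of $T$. Except in the first and last rows, $\tau$ is given by (2.6) with $e=e_2$ and $z=\tilde\chi$. We insert Lemma 4.1 and use $R^3=\sigma^3h^\nu$.

If $\nu=4$, then $|e_2|_2=O(h^2)$, and the terms with $j+l\le3$ are $O(h)$. Thus

$$\tau=-\sigma^3f_{22}A(1-3\chi)(1-3\tilde\chi)+o(1).$$

In this case set $V=f_{22}A$.

If $\nu=2$, then $|e_2|_1=O(h)$ and $|e_2|_2=O(1)$. By hypothesis $\bar f_{12}=\bar f_{22}=0$. The functions $f_{02}$ and $f_{11}$ do not depend on $\xi_2$, so their averages tend to their values along $u$. The terms with $j+l\le1$ are $O(h)$. Since $\chi\tilde\chi=0$,

$$\tau=\sigma^3\Big(f_{02}\big[w(1-3\tilde\chi)-A\chi-A\tilde\chi\big]-f_{11}A\,S\chi\,S\tilde\chi\Big)+o(1).$$

In this case set $V=(f_{11}-8f_{02})A/12$.

If $\nu=1$, then $|e_2|_1=O(h)$, and only $j,l\le1$ occur. The terms with $l=0$ are $O(h)$. For $\sigma\ne0$, put $\tilde w=f_{11}w+f_{01}e_2/R^3$, which satisfies $|\tilde w|_1\le C$. Then

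$$\tau=\sigma^3(\tilde w-f_{11}A\chi)\,S\tilde\chi+o(1).$$

In this case set $V=\mp f_{11}A/6$.

In each case the same estimates show that all entries of the tridiagonal matrix $T$ are bounded. By (4.6), the mean of three consecutive interior entries of $\tau$ is $\sigma^3V+o(1)$. Therefore $|\tau-\sigma^3V|_{-1}\to0$.

For $v\in X$ we have $Tv=\tau v+O(h|v|_1)$. Hence (2.1) and (2.2) give

$$|J^{-1}(T-\sigma^3V)v|_1\le o(1)\,|v|_1. \tag{4.7}$$

The condition in Table 1.1 and (4.4) allow us to fix $\varphi$ so that $V\not\equiv0$.

*Step 2: the limiting determinant.* Let $Y_\sigma$ solve

$$(L+\sigma^3V)Y_\sigma=0,\qquad Y_\sigma(0)=0,\qquad Y_\sigma'(0)=1 .$$

Regularity gives $Y_0(1)\ne0$. Let $|\sigma|\to\infty$, with the sign chosen so that $\sigma^3V>0$ on some subinterval. By Sturm's comparison theorem, the number of zeros of $Y_\sigma$ tends to infinity [2, Chapter 8]. Its Prüfer angle at $t=1$ is therefore unbounded, and it is continuous in $\sigma$. Thus $Y_\sigma(1)$ takes both signs. Fix $\sigma_1$ with $Y_{\sigma_1}(1)/Y_0(1)<0$.

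Let $y^\sigma$ solve the three-term recurrence $(J+\sigma^3V)y=0$ with $y_0=0$ and $y_1=h$, leaving $y_{n+1}$ free. Let $b_i^+>0$ be the coefficient of $y_{i+1}$ in row $i$. It does not depend on $\sigma$. The recurrence for tridiagonal determinants gives

$$\det(J+\sigma^3V)=(-1)^nh^{-1}y^\sigma_{n+1}\prod_{i=1}^nb_i^+ .$$

The difference scheme converges for the initial value problem, so $y^\sigma_{n+1}\to Y_\sigma(1)$. Hence $H=I+\sigma_1^3J^{-1}V$ satisfies

$$\det H\to Y_{\sigma_1}(1)/Y_0(1)<0 .$$

*Step 3: passage to $B_2$.* Take $\sigma=\sigma_1$. Recall that $\det(H+E)$ has the sign of $\det H$ whenever $H^{-1}E$ has norm less than one in some induced norm.

Lemma 2.2 applies to $L+\sigma_1^3V$. Therefore

$$H^{-1}=I-\sigma_1^3(J+\sigma_1^3V)^{-1}V$$

is uniformly bounded in $|\cdot|_1$. By (4.7), the matrix $G=I+J^{-1}T$ has negative determinant, and $G^{-1}$ is uniformly bounded in $|\cdot|_1$.

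The operator $J^{-1}T$ is uniformly bounded from $|\cdot|_0$ to $|\cdot|_1$. Thus $G^{-1}=I-G^{-1}J^{-1}T$ is also uniformly bounded in $|\cdot|_0$. By (2.4), the last two terms of (4.5) are $O(|R|)=o(1)$ in that norm. It follows that $\det(J^{-1}B_2)<0$ for small $h$, as required. The lower bound for $\rho_h$ is Theorem 3.1. ∎

The failing starts lie in one fixed smooth direction. The exponents are therefore unchanged if $|\cdot|_4$ in Definition 2.3 is replaced by $|\cdot|_m$ for any $m\ge4$. Also, a change of sign survives small perturbations. On each fine mesh, the breakdown therefore also occurs when the columns are computed by differences with sufficiently small fixed increments.

## 5. The Modified Successive Column Correction Algorithm.

The modified algorithm [9, Algorithm 5.1] forms $B_k$ as in Algorithm 2.1. For $k>0$, it takes the step with the matrix $\bar B_k$ whose $i$th row is

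$$(\bar B_k)_i=(B_k)_i+\frac{(y-B_ks)_i}{[s]_i^T[s]_i}\,[s]_i^T .$$

Here $s=x^k-x^{k-1}$ and $y=F(x^k)-F(x^{k-1})$. The vector $[s]_i$ retains the components $i-1,i,i+1$ of $s$, and the row is left unchanged if $[s]_i=0$.

This update makes $\bar B_1$ act correctly on the smooth vector $s$. The next result shows that this is not enough.

*Theorem 5.1.* Let $f=\exp(\xi_2)-1$, so that $x^*=0$. Fix any $R>0$, and apply the modified algorithm with the three-group partition to $x^0=R(t^3-t)/6$. Then $|x^2|_2\to\infty$ as $h\to0$ through meshes on which $\bar B_1$ is nonsingular.

*Proof.* The first step is a Newton step. We have

$$D_2x^0=w_0\equiv Rt,\qquad D_2x^1=w_1\equiv w_0-1+\exp(-w_0).$$

Hence $s=x^1-x^0$ satisfies $|s|_2\le C$ and $s\ge c>0$ on $I=[1/4,3/4]$. Put $\mu_j=\exp(w_j)$ and $d=(\mu_1-\mu_0)/3$. On $I$ we have $d\le-c$.

The nonzero entries in row $i$ of $h^2B_1$ are

$$(\mu_0,-2\mu_1,\mu_0),\qquad(\mu_1,-2\mu_0,\mu_0),\qquad(\mu_0,-2\mu_0,\mu_1),$$

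according as $i$, $i-1$ or $i+1$ belongs to $c_1$. On $I$, Schubert's update subtracts one third of the row sum from each entry, up to $O(h)$. The subdiagonal and superdiagonal entries $(b_i^-,b_i^+)$ of $h^2\bar B_1$ are therefore, up to $O(h)$,

$$(\mu_0+2d,\ \mu_0+2d),\qquad(\mu_0+2d,\ \mu_0-d),\qquad(\mu_0-d,\ \mu_0+2d). \tag{5.1}$$

All these numbers are positive and bounded away from zero.

Put $\zeta=(x^2-x^1)/s$ on $I$. Subtract $\zeta_i$ times row $i$ of $\bar B_1s=y$ from row $i$ of $\bar B_1(x^2-x^1)=-F(x^1)$. This gives

$$b_i^+s_{i+1}D_+\zeta_i-b_i^-s_{i-1}D_+\zeta_{i-1}=hg_i,\qquad g=-F(x^1)-\zeta y. \tag{5.2}$$

Suppose that $|x^2|_2$ is bounded along a sequence of meshes. Then $|\zeta|_2$ and $g$ are bounded on $I$, so (5.2) gives $(b_i^+-b_i^-)D_+\zeta_i=O(h)$. By (5.1), $|b_i^+-b_i^-|\ge c$ in two of every three rows. Since $D_+^2\zeta$ is bounded, it follows that

$$D_+\zeta=O(h)\quad\text{on }I. \tag{5.3}$$

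Along a subsequence, $\zeta$ therefore tends uniformly to a constant $\gamma$, and

$$g\to\gamma(\mu_0-1)-(1+\gamma)(\mu_1-1).$$

The analytic functions $\mu_0-1$ and $\mu_1-1$ vanish at $t=0$ to exact orders one and two. They are thus linearly independent on $I$. Hence there is a fixed subinterval $I'$ on which $g$ has one sign and $|g|\ge c$.

Write (5.2) as

$$D_+\zeta_i=q_iD_+\zeta_{i-1}+\frac{hg_i}{b_i^+s_{i+1}},\qquad q_i>0 .$$

By (5.1), the product of three consecutive $q_i$ is $1+O(h)$. All products of consecutive $q_i$ in $I$ therefore lie between two positive constants. Solving the recurrence across $I'$ gives $|D_+\zeta|\ge c-O(h)$ at its right endpoint. This contradicts (5.3). ∎

## 6. The Successive Polynomial Correction Algorithm.

The indicator vector of a group in the three-group partition has second differences of order $h^{-2}$. We can keep the cyclic structure of Algorithm 2.1 and use smooth directions instead:

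$$d_1=1,\qquad d_2=t,\qquad d_3=t^2 .$$

Directions of Vandermonde type were used for estimating whole Jacobians by Newsam and Ramsdell [10]. Representing the approximation by its differential coefficients is the idea of [5] and [7]. The point here is that these directions may be sampled at *different* iterates without any loss as $h\to0$.

The directions do not vanish at the boundary. We therefore assume that (1.2) can be evaluated with perturbed boundary values. This is the case, for example, when the boundary conditions are carried as two extra equations.

*Algorithm 6.1.* Given $x^0\in X$, for $k=0,1,\dots$:

(1). Set $\eta_k=|F(x^k)|_0$, and stop if $\eta_k=0$.

(2). Set $y_l=\big(F(x^k+\eta_kd_l)-F(x^k)\big)/\eta_k$. Do this for $l=1,2,3$ if $k=0$, and only for $l\equiv k\pmod3$ if $k>0$. Keep the other vectors $y_l$.

(3). Set

$$B_k=y_1D_0+(y_2-ty_1)D_1+\tfrac12(y_3-2ty_2+t^2y_1)D_2. \tag{6.1}$$

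(4). Compute $x^{k+1}\in X$ by (1.3).

Each iteration after the first uses two function values and one tridiagonal solve. No knowledge of the type of $f$ is needed.

*Theorem 6.2.* Let $u$ be regular. There are constants $\delta,C>0$, independent of $h$ and with $C\delta<1$, such that the following holds for all small $h$. If $|e_0|_2\le\delta$, then Algorithm 6.1 is well defined, and its iterates satisfy

$$C|e_k|_2\le(C|e_0|_2)^{\beta^k},$$

where $\beta=1.465\ldots$ is the positive root of $\beta^3=\beta^2+1$.

*Proof.* Suppose that $y_l$ was computed at $x^j$, with $|e_j|_2\le1$. Since $|d_l|_2\le2$ and $\eta_j\le C|e_j|_2$,

$$y_l-Jd_l=\int_0^1\big(F'(x^j+\theta\eta_jd_l)-J\big)d_l\,d\theta=O(|e_j|_2).$$

Here $J=\sum a_jD_j$ acts on grid functions with arbitrary boundary values.

Central differences are exact on quadratics, so (6.1) reproduces $J$ when each $y_l$ is replaced by $Jd_l$. Put $k'=\max(k-2,0)$. The coefficients of $B_k-J$ are then $O(\max_{k'\le j\le k}|e_j|_2)$. Also, $F(x^k)-Je_k=O(|e_k|_2^2)$.

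For small $\delta$, Lemma 2.2 and induction show that $B_k$ is nonsingular, that $|e_k|_2$ decreases, and that

$$|e_{k+1}|_2\le C|e_{k'}|_2\,|e_k|_2 .$$

Thus $C|e_k|_2\le(C|e_0|_2)^{m_k}$, where $m_0=1$, $m_1=2$, $m_2=3$, and $m_{k+1}=m_k+m_{k-2}$ for $k\ge2$. Induction gives $m_k\ge\beta^k$. ∎

## 7. Concluding Remarks.

A consistent partition determines the entries of a Jacobian separately. A difference operator, however, depends on cancellation between neighboring entries, and this cancellation is lost when the entries come from different iterates. For the problems in Table 1.1, the resulting radii are of exact order $h^{1/3}$, $h^{2/3}$ and $h^{4/3}$. In the last case, one Newton step from anywhere in the convergence ball already reduces the error to $O(h^{8/3})$, below the $O(h^2)$ discretization error. Algorithm 6.1 avoids the loss with the same number of function values per iteration.

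Theorem 4.3 concerns the guaranteed radius, and it does not say that most starts outside this radius diverge. The growth of the second iterate in Theorems 4.2 and 5.1, on the other hand, occurs for fixed starting functions. For quasilinear equations whose leading coefficient depends on $u'$, we have proved the lower bound $ch^{2/3}$ and the growth in Theorem 4.2, but no matching breakdown theorem. We have not determined the radius of the modified algorithm or the exponents for partial differential equations.
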